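# Factor-Augmented Panel Regressions and $L^p$ Centers of Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal components (PC) and interactive fixed effects (IFE) estimators converge to the same variance-weighted average effect when the regressor has idiosyncratic variation. We find their limits when it has little or none. If the singular values of the regressor decay like $r^{-1/p}$ with $0<p<2$, and the number of factors grows, then IFE asymptotically solves an $L^p$ problem, although it is defined by least squares. When treatment is selected on a smooth nondegenerate index of latent variables, such as a two-way model with $k$ interactive factors, $p=2(k+1)/(k+2)$. IFE then converges to an $L^p$ center of the effects at the margin of selection, and PC converges to their mean, with explicit weights. For regressors integrated of order $d>1/2$ we obtain $p=1/d$. For every $p<2$, the IFE limit can be negative even though all effects are positive.

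## 1 Introduction

Applied researchers add latent factors to panel regressions because they suspect that treatment responds to unobserved unit characteristics and aggregate conditions. Two leading methods are the IFE estimator of Bai (2009) and the PC estimator of Greenaway-McGrevy, Han and Sul (2012). Juodis and Weidner (2026) recently gave both a model-free interpretation. With a growing number of factors, each converges to an average of heterogeneous effects, weighted by the variance of the regressor given the latent variables.

That result needs the conditional variance to be positive. The variance is zero if units take up treatment whenever a latent index crosses a threshold. It is zero under staggered adoption, once the adoption date is counted as a unit characteristic. A nonstationary regressor raises the same difficulty, because a growing number of factors explains all but a vanishing share of its variation. In each case the variance-weighted formula reads $0/0$. What do the two estimators then estimate?

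We show that the answer is governed by one number, the exponent $p$ for which the $r$-th singular value of the regressor is of order $r^{-1/p}$. In the designs below, if $\delta$ is the local treatment effect, the limits take the form
$$\beta_{\rm IFE}\in\arg\min_\beta\int|\delta-\beta|^p\,d\mu,\qquad \beta_{\rm PC}=\int\delta\,d\mu ,\tag{1}$$
for an explicit probability measure $\mu$. The PC formula is proved for $p>1$ and for threshold designs with $p=1$.

| Regressor | $p$ | IFE limit |
|---|---|---|
| Idiosyncratic variation (Juodis and Weidner) | $2$ | mean |
| Selection on $k\ge1$ latent factors | $2(k+1)/(k+2)$ | $L^p$ center |
| Staggered adoption | $1$ | median |
| Integrated of order $d>1/2$ | $1/d$ | $L^p$ center, close to a mode for large $d$ |

The two estimators therefore have different limits, and the IFE limit is not linear in the effects. Section 5 gives an example in which the average effect and the PC limit are $1/4$, while the IFE limit is $1/28$.

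Our question is the one that Angrist (1998) asked of regression with observed controls, and that de Chaisemartin and D'Haultfœuille (2020) and Goodman-Bacon (2021) asked of two-way fixed effects. Those estimators are linear in the outcome, so only their weights are at issue. For IFE the loss function changes as well.

Cardoso, Ferman and Fernandes (2026) is the closest study of IFE without idiosyncratic variation in treatment. They consider a common treatment date and show that effects with a factor structure are absorbed by the estimated factors. Farias, Li and Peng (2021) allow general treatment patterns for a debiased convex estimator, but require effect heterogeneity to be no larger than noise in spectral norm. Freeman and Weidner (2023) and Freeman and Kristensen (2026) allow nonparametric confounding, with a common slope and a regressor that factors cannot explain. For integrated panels, Bai, Kao and Ng (2009) study a common slope, and Onatski and Wang (2021) describe the spurious factors that principal components extract.

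Our main external tool is the Weyl law of Birman and Solomyak (1977). The reduction of threshold designs to that law follows the treatment of generalized Radon transforms in Hörmander (1971) and Guillemin and Sternberg (1977). The comparison of sample and population spectra is in the spirit of Koltchinskii and Giné (2000). The rank argument that removes the regression error refines the one in Freeman and Weidner (2023) and Juodis and Weidner (2026).

Section 2 explains where (1) comes from. Section 3 states the results, and Section 4 discusses their scope. Section 5 gives the example and Section 6 concludes. Proofs are in the Appendix.

*Notation.* For $n\times T$ matrices, $\langle A,B\rangle=(nT)^{-1}\sum_{i,t}A_{it}B_{it}$ and $|A|^2=\langle A,A\rangle$. The singular values of $A/\sqrt{nT}$ are $s_1(A)\ge s_2(A)\ge\dots$. A best rank-$j$ approximation is $A_{[j]}$, and $\rho_j(A)=|A-A_{[j]}|$. For a square-integrable kernel $h$, the singular values of its integral operator are $\sigma_r(h)$, and $\rho_j(h)^2=\sum_{r>j}\sigma_r(h)^2$. For matrices and kernels alike,
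$$\rho_{j+l}(A+B)\le\rho_j(A)+\rho_l(B).\tag{2}$$
The constant $C$ may change from line to line, and "wpa1" means with probability approaching one.

## 2 Variance weights and $L^p$ centers

This section is motivation only.

### 2.1 Regressors with idiosyncratic variation

Let $U_i$ and $V_t$ be the latent unit and time variables, and put $D_2(Z)=\mathbb E\,{\rm Var}(Z_{it}\mid U_i,V_t)$. The variance-weighted effect of Juodis and Weidner can be written in two ways:
$$\beta^*=\arg\min_\beta D_2(Y-\beta X)=\frac12\,\frac{d}{dz}\log D_2(X+zY)\Big|_{z=0}.\tag{3}$$
The two expressions agree because $D_2$ is quadratic. Below, $D_2$ is replaced by a functional that is homogeneous of degree $p$. IFE follows the first expression and PC follows the second.

### 2.2 Regressors without idiosyncratic variation

Suppose that $X$ is block diagonal, that block $j$ has singular values $(m_j/r)^{1/p}$, and that $Y=\delta_jX$ on block $j$. Throughout the paper,
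$$\nu:=2/p-1 .$$
Spending $R_j$ factors on block $j$ of $Y-\beta X$ leaves a squared residual of about $(\delta_j-\beta)^2m_j^{2/p}R_j^{-\nu}/\nu$. The best allocation of $R$ factors has $R_j\propto m_j|\delta_j-\beta|^p$, and it leaves
$$\frac{R^{-\nu}}{\nu}\Big(\sum_j m_j|\delta_j-\beta|^p\Big)^{2/p}.$$
Least squares thus sends factors to the blocks where the slope fits badly, and this lowers the exponent from $2$ to $p$. PC allocates factors using $X$ alone, which produces a mean with weights $m_j$.

Actual designs are not block diagonal, and the residual above vanishes while the contribution of noise does not. The next section deals with both problems.

## 3 Results for two-way unobserved heterogeneity

### 3.1 Setup and estimators

We observe scalars $(Y_{it},X_{it})$ for $i\le n$ and $t\le T$, with
$$X_{it}=h_X(U_i,V_t)+\Delta^X_{it},\qquad Y_{it}=h_Y(U_i,V_t)+H_{it}+\Delta^Y_{it}+e_{it}.\tag{4}$$
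Here $h_Y$ contains the effect of treatment, $H$ is confounding, $\Delta^X$ and $\Delta^Y$ are small perturbations, and $e$ is noise. With $R=R_{nT}$ factors and $\widehat X^\perp=X-X_{[R]}$, the estimators are
$$\widehat\beta_{\rm PC}=\frac{\langle Y,\widehat X^\perp\rangle}{|\widehat X^\perp|^2},\qquad \widehat\beta_{\rm IFE}\in\arg\min_{\beta\in\mathbb R}Q(\beta),\quad Q(\beta):=\rho_R(Y-\beta X)^2 .$$
Fix $p\in(0,2)$. The *Weyl coefficient* of a kernel $h\in L^2(P_U\otimes P_V)$ is
$$D(h):=\lim_{r\to\infty}r\,\sigma_r(h)^p=\lim_{s\downarrow0}s^p\,\#\{r:\sigma_r(h)>s\},$$
whenever these equivalent limits exist and are finite.

### 3.2 Probability limits under high-level assumptions

**Assumption 1.** As $n,T\to\infty$:

(i) The $U_i$ are i.i.d. with law $P_U$ and independent of $(V_1,\dots,V_T)$. The laws of the $V_t$, which may depend on $T$, average to a fixed law $P_V$. For all $\phi\in L^2(P_V)$, ${\rm Var}(T^{-1}\sum_t\phi(V_t))\le CT^{-1}\int\phi^2dP_V$.

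(ii) $h_X$ and $h_Y$ have finite moments of all orders, $D(a_0h_Y+a_1h_X)$ exists for all $(a_0,a_1)\in\mathbb R^2$, and $D(h_X)>0$.

(iii) $\mathbb E\rho_j(H)^2\le c_j(1+j)^{-\nu}$ for all $j\ge0$ and a fixed sequence $c_j\to0$.

(iv) $R^\nu(|\Delta^X|^2+|\Delta^Y|^2)=o_P(1)$.

(v) Given $(U,V,H,\Delta^X,\Delta^Y)$, the rows of $e$ are independent, and its entries have mean zero and variance at most $C$. Also $R^{1/p}s_1(e)=o_P(1)$.

(vi) $R\to\infty$ and $R^{2/p}=O(\min(n,T)^{1-\kappa})$ for some $\kappa>0$.

The variance bound in (i) holds for independent $V_t$, and for stationary $V_t$ with summable maximal correlations. Condition (ii) is the substantive one, and Sections 3.3 and 3.4 verify it.

Condition (iii) says that the confounder is easier to approximate than the regressor. It holds for any factor model of fixed rank with bounded second moments. It also holds for $H_{it}=h_0(U_i,W_t)$ if $W_t$ lies in a cube in $\mathbb R^m$ and $h_0$ has uniformly bounded derivatives in its second argument up to order $s>m\nu/2$. Indeed, piecewise Taylor expansion gives $\rho_j(H)\le Cj^{-s/m}$. No restriction is placed on the dependence between $H$ and $X$.

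The spectral bound in (v) follows from (vi) when the entries of $e$ are conditionally independent with bounded fourth moments (Latała, 2005).

Call $H$ *summable* if $H_{it}=\sum_{l\ge1}\ell_l(U_i)f_{lt}$ with $\sum_l\|\ell_l\|_{L^2(P_U)}<\infty$ and $T^{-1}\sum_t\mathbb Ef_{lt}^2\le1$.

**Theorem 1 (Limit of the PC estimator).** *Let Assumption 1 hold, and let $z\mapsto D(h_X+zh_Y)$ be differentiable at zero. Suppose that either*

*(a) $1<p<2$, or*

*(b) $p=1$, $h_Y(u,v)=\delta(u)h_X(u,v)$ with $\delta$ and $h_X$ bounded, $H$ is summable, and $R|\Delta^X|=o_P(1)$.*

*Then*
$$\widehat\beta_{\rm PC}\to_P\frac1p\,\frac{d}{dz}\log D(h_X+zh_Y)\Big|_{z=0}.$$

**Theorem 2 (Limit of the IFE estimator).** *Under Assumption 1,*
$$\sup_{\beta\in\mathbb R}\frac{\big|R^\nu\{Q(\beta)-|e|^2\}-\nu^{-1}D(h_Y-\beta h_X)^{2/p}\big|}{1+\beta^2}\to_P0 .\tag{5}$$
*The set $\arg\min_\beta D(h_Y-\beta h_X)$ is nonempty and compact, and the distance from $\widehat\beta_{\rm IFE}$ to it tends to zero in probability.*

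We abbreviate the last statement as $\widehat\beta_{\rm IFE}\to_P\arg\min_\beta D(h_Y-\beta h_X)$. The two theorems are the two halves of (3), with $(D_2,2)$ replaced by $(D,p)$. It remains to compute $D$.

### 3.3 Selection on latent variables

Fix an integer $k\ge0$. Let $U_i=(\alpha_i,\lambda_i,\eta_i)$ with $\alpha_i\in\mathbb R$ and $\lambda_i\in\mathbb R^k$, and let $V_t\in\mathbb R^{k+1}$. The variable $\eta_i$ is further heterogeneity of any dimension, independent of $(\alpha_i,\lambda_i)$. The model is
$$X_{it}=1\{\alpha_i+g(\lambda_i,V_t)+\omega_{nT}\zeta_{it}>0\},\qquad Y_{it}=\delta(U_i,V_t)X_{it}+H_{it}+e_{it}.\tag{6}$$
The functions $g$ and $\delta$ are unknown. The shocks $\zeta_{it}$ are independent of $(U,V)$ with $\mathbb E|\zeta_{it}|\le1$, and their scale $\omega_{nT}\ge0$ may be zero.

**Assumption 2.**

(i) $(\alpha_i,\lambda_i)$ and $P_V$ have densities $f_U$ and $f_V$ that are bounded and almost everywhere continuous. Their supports are compact subsets of $\mathbb R\times\Lambda$ and $\mathcal V$, where $\Lambda$ and $\mathcal V$ are open and convex.

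(ii) $g$ is $C^\infty$ on $\Lambda\times\mathcal V$. The function $\delta$ is $C^\infty$ in $(\alpha,\lambda,v)$, and it and each of its derivatives are locally bounded uniformly in $\eta$.

(iii) On $\Lambda\times\mathcal V$, the determinant $J:=\det[\nabla_vg,\ \partial_{\lambda_1}\nabla_vg,\dots,\partial_{\lambda_k}\nabla_vg]$ does not vanish. For each $v$, the vectors $\nabla_vg(\lambda,v)$ at distinct $\lambda$ are not parallel. For each $\lambda$, the map $v\mapsto(g,\nabla_\lambda g)$ is injective.

(iv) $\iint f_U(-g(\lambda,v),\lambda)f_V(v)\,d\lambda\,dv>0$.

The leading example is the index $\alpha_i+\gamma_t+\lambda_i'f_t$ with $V_t=(\gamma_t,f_t)$. There $\nabla_vg=(1,\lambda)$ and $J=1$, and (iii) holds. In integral geometry, (iii) is a two-sided Bolker condition, and $J$ is the rotational curvature of Phong and Stein (1986).

The *margin of selection* is the surface $\alpha=-g(\lambda,v)$, which we parametrize by $(\lambda,v)$. Let $\bar\delta(\lambda,v)$ and $\varsigma^2(\lambda,v)$ be the mean and variance of $\delta$ over $\eta$ at that point of the margin. Define the probability measure
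$$\mu(d\lambda,dv)\ \propto\ \big[f_U(-g(\lambda,v),\lambda)\,f_V(v)\big]^{p/2}\,|J(\lambda,v)|^{1-p/2}\,d\lambda\,dv .\tag{7}$$

**Theorem 3 (Selection on latent variables).** *In model (6), set*
$$p=\frac{2(k+1)}{k+2}.$$
*Let Assumption 2 and Assumption 1(i), (iii), (v), (vi) hold, and let $\omega_{nT}R^{1/(k+1)}\to0$. Then*
$$\widehat\beta_{\rm IFE}\to_P\arg\min_\beta\int\big[(\bar\delta-\beta)^2+\varsigma^2\big]^{p/2}d\mu .$$
*If $k\ge1$, the minimizer is unique and*
$$\widehat\beta_{\rm PC}\to_P\int\bar\delta\,d\mu .$$
*The PC limit also holds for $k=0$ if $\omega_{nT}=0$ and $H$ is summable.*

Theorem 3 is our main result. Both estimators behave like regression discontinuity estimators with an unobserved running variable. They remove the confounder without any overlap, and they use only effects at the margin. Both limits lie between the infimum and supremum of $\bar\delta$ on the support of $\mu$.

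When $\varsigma=0$ we obtain (1). The loss function is then set by the dimension of the selection rule, which the researcher neither observes nor chooses.

**Corollary 1 (Staggered adoption).** *Let $X_{it}=1\{G_i<t/T\}$ and $Y_{it}=\delta(G_i,\eta_i,t/T)X_{it}+H_{it}+e_{it}$. Let $(G_i,\eta_i)$ be i.i.d. with independent components, and let $\delta$ be smooth as in Assumption 2(ii). Suppose $G_i$ has a bounded, compactly supported, almost everywhere continuous density $f$ with $\int_0^1f>0$. Let Assumption 1(iii), (v), (vi) hold with $p=1$. Write $\bar\delta(\tau)$ and $\varsigma^2(\tau)$ for the mean and variance of $\delta(\tau,\eta_i,\tau)$. Then*
$$\widehat\beta_{\rm IFE}\to_P\arg\min_\beta\int_0^1\sqrt{f(\tau)\,[(\bar\delta(\tau)-\beta)^2+\varsigma^2(\tau)]}\,d\tau .$$
*If $H$ is summable, then $\widehat\beta_{\rm PC}\to_P\int_0^1\bar\delta\sqrt f\big/\int_0^1\sqrt f$.*

Never-treated units have $G_i>1$. Only the effect at the adoption date enters either limit, because its later smooth evolution is absorbed by the factors.

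### 3.4 Persistent regressors

Let $w_i=(w_i^X,w_i^Y)'$ be i.i.d. processes on $[0,1]$ with orthogonal increments. By this we mean that
$$\mathbb E\Big(\int\phi'dw_i\Big)^2=\int_0^1\phi(s)'c(s)\phi(s)\,ds$$
for all $\mathbb R^2$-valued step functions $\phi$, where the symmetric matrix $c$ has entries $c_{XX},c_{XY},c_{YY}$. For $d>1/2$, take a jointly measurable version of
$$\begin{pmatrix}x_i(\tau)\\y_i(\tau)\end{pmatrix}=\frac1{\Gamma(d)}\int_0^\tau(\tau-s)^{d-1}dw_i(s),$$
and let $X_{it}=x_i(t/T)$ and $Y_{it}=y_i(t/T)+H_{it}+e_{it}$.

Gaussian martingales $w_i$ give panels integrated of order $d$, with random walks at $d=1$. The choice $w_i(s)=(1,\delta_i)'1\{G_i\le s\}$ with $d=2$ gives a regression on time elapsed since adoption.

**Theorem 4 (Persistent regressors).** *Let $c$ be bounded and almost everywhere continuous, with $\int c_{XX}>0$. Let every moment of $(x_i(\tau),y_i(\tau))$ be bounded in $\tau$. Let Assumption 1(iii), (v), (vi) hold with $p=1/d$ and $U_i=w_i$. Then*
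$$\widehat\beta_{\rm IFE}\to_P\arg\min_\beta\int_0^1\big(c_{YY}-2\beta c_{XY}+\beta^2c_{XX}\big)^{1/(2d)}d\tau .$$
*If $d<1$, then with $\delta:=c_{XY}/c_{XX}$ (zero where $c_{XX}=0$),*
$$\widehat\beta_{\rm PC}\to_P\int_0^1c_{XX}^{1/(2d)}\,\delta\,d\tau\Big/\int_0^1c_{XX}^{1/(2d)}d\tau .$$

The weights are now the innovation variance raised to the power $1/(2d)$. Variance weighting returns as $d$ falls to the stationarity boundary $1/2$.

Suppose that $dw^Y=\delta(s)dw^X$, that $\delta$ takes finitely many values, and that $c_{XX}$ is bounded away from zero. For $d>1$ the IFE criterion is strictly concave between consecutive values of $\delta$, so every minimizer equals one of them. For large $d$ it selects the value that prevails longest, if that value is unique.

## 4 Discussion and Extensions

### 4.1 Small idiosyncratic variation

In (6), let the shocks $\zeta_{it}$ be i.i.d. and nondegenerate, with a fixed scale $\omega>0$. The variance-weighted effect is then well defined. Substituting $\alpha=-g+\omega x$ and using dominated convergence shows that, as $\omega\to0$, it tends to the mean of $\bar\delta$ on the margin with weights $f_Uf_V$.

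This generally differs from both limits in Theorem 3. Hence convergence to the variance-weighted effect is not uniform in $\omega$, and it fails whenever $\omega_{nT}=o(R^{-1/(k+1)})$ and these limits differ. The threshold shrinks slowly in $R$, so exactly deterministic selection is not needed for our limits to apply.

### 4.2 Sign reversal

In Theorem 3, effects may depend on unit characteristics that play no role in selection. Their dependence on time runs through $V_t$, which does enter selection. That restriction cannot simply be dropped.

**Proposition 1 (Sign reversal).** *Fix any $p\in(0,2)$ and any design $X_{it}=h_X(U_i,V_t)$ satisfying Assumption 1 with $h_Y=0$. There are bounded i.i.d. variables $Z_i$ and $\widetilde Z_t$, independent of the design, such that*
$$Y_{it}=\delta_{it}X_{it},\qquad\delta_{it}=Z_i\widetilde Z_t-\tfrac18\ \ge\ \tfrac18,$$
*gives $\widehat\beta_{\rm IFE}<0$ wpa1. If $p>1$, then $\widehat\beta_{\rm PC}\to_P\mathbb E\delta_{it}=7/8$.*

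There is no confounding here, and effects are independent of treatment. The mechanism is the absorption found by Cardoso, Ferman and Fernandes (2026). The proposition shows that it can reverse the sign in every design with $p<2$, whereas a variance-weighted average of positive effects is always positive.

### 4.3 What is not covered

We derive probability limits and no distribution theory. The results are asymptotic in $R$, and we give no error bound for a small fixed $R$.

For PC, we cover $p=1$ only under Theorem 1(b), and we make no claim for $p<1$. A population calculation shows the obstacle. Let $h_X=\sum_r\sigma_r\phi_r\psi_r$ be a singular value expansion, and take the rank-one confounder $(\sum_rr^{-b}\phi_r)(\sum_rr^{-b}\psi_r)$ with $1<2b<1/p$. Its contribution to the population PC coefficient is
$$\frac{\sum_{r>R}\sigma_rr^{-2b}}{\sum_{r>R}\sigma_r^2}\asymp R^{1/p-2b}\to\infty .$$
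The IFE limit is unaffected by this confounder.

## 5 An Illustration

Let $X_{it}=1\{\alpha_i+\gamma_t+\lambda_i'f_t>0\}$ with $k\ge1$ and all latent variables independent. Let $\alpha_i$ be uniform on $[-k-2,k+2]$, and let the first loading $\lambda_{i1}$ be uniform on $[0,0.3]\cup[0.9,1]$. All other latent variables are uniform on $[0,1]$. The effect is one if $\lambda_{i1}\ge0.9$ and zero otherwise, which extends to a smooth function.

Here $\mu$ is uniform. The average effect, the PC limit, and the small-noise limit of the variance-weighted effect all equal $1/4$. The IFE limit minimizes $3|\beta|^p+|1-\beta|^p$, so it equals $1/(1+3^{(k+2)/k})$. The table evaluates these formulas.

| $k$ | 1 | 2 | 4 | $\to\infty$ |
|---|---|---|---|---|
| $p$ | $4/3$ | $3/2$ | $5/3$ | $2$ |
| PC limit | 0.250 | 0.250 | 0.250 | 0.250 |
| IFE limit | 0.036 | 0.100 | 0.161 | 0.250 |

## 6 Conclusions

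Variance weighting is the endpoint $p=2$ of a family of interpretations of factor-augmented regressions. When factors can explain the regressor, the rate at which they do so determines the loss function that IFE applies to heterogeneous effects. Under latent selection, both estimators recover effects at the margin, PC as a mean and IFE as an $L^p$ center. A gap between the two estimates can therefore arise even when both have removed all confounding.

## Appendix: Proofs

### A.1 Proofs for Section 3.2

**Lemma 1 (Sampling a kernel).** *Let Assumption 1(i) and (vi) hold. Let $h$ have finite moments of all orders, let $D=D(h)$ exist, and put $S_{it}=h(U_i,V_t)$. Then $\mathbb Es_r(S)^2\le Cr^{-2/p}$ for all $r$. If $j/R\to x\in(0,\infty)$, then*
$$R^\nu\rho_j(S)^2\to_P\nu^{-1}D^{2/p}x^{-\nu}.$$

*Proof.* Write $h=\sum_r\sigma_r\phi_r(u)\psi_r(v)$ with orthonormal singular functions, and let $S^M$ be the sample matrix of the first $M$ terms. By Assumption 1(i),
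$$\mathbb E\rho_M(S)^2\le\mathbb E|S-S^M|^2=\rho_M(h)^2=(\nu^{-1}D^{2/p}+o(1))M^{-\nu}.\tag{8}$$
Since $s_r^2\le(2/r)\rho_{\lfloor r/2\rfloor}^2$, the first claim follows. So does the second if $D=0$.

Now let $D>0$, $N=\min(n,T)$, and $M=LR$ for a fixed integer $L>x$. Put $\phi=(\phi_1,\dots,\phi_M)'$ and $G_U=n^{-1}\sum_i\phi(U_i)\phi(U_i)'$, and define $G_V$ likewise. The nonzero $s_r(S^M)$ are the nonzero singular values of $G_U^{1/2}{\rm diag}(\sigma_1,\dots,\sigma_M)G_V^{1/2}$.

Let $m(u)=\int h(u,v)^2dP_V(v)$. Then $\|\phi(u)\|^2\le m(u)/\sigma_M^2$, $\mathbb E\|\phi\|^2=M$, and $\sigma_M^{-2}=O(N^{1-\kappa})$. Therefore
$$\mathbb E\|G_U-I\|_F^2\le\frac{\mathbb E\|\phi\|^4}{n}\le\frac{MN^{\kappa/2}\sigma_M^{-2}+\sigma_M^{-4}\,\mathbb E[m^21\{m>N^{\kappa/2}\}]}{n}=o(M),$$
because $m$ has all moments. The same bound holds for $G_V$, by applying the variance inequality in Assumption 1(i) to each entry.

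For any $\epsilon\in(0,1)$, only $o_P(M)$ eigenvalues of $G_U$ and $G_V$ thus lie outside $[1-\epsilon,1+\epsilon]$. Replace those eigenvalues by one. This changes the product above by a matrix of rank $o_P(M)$, and the new product has its $r$-th singular value between $(1-\epsilon)\sigma_r$ and $(1+\epsilon)\sigma_r$. By (2), and since $\epsilon$ is arbitrary,
$$R^\nu\rho_j(S^M)^2\to_P\nu^{-1}D^{2/p}(x^{-\nu}-L^{-\nu}).$$
Finally, $|\rho_j(S)-\rho_j(S^M)|\le|S-S^M|$. Use (8) and let $L\to\infty$. ∎

Put $Y^\circ=Y-e$. For $a=(a_0,a_1)$, write $h_a=a_0h_Y+a_1h_X$ and $W_a=a_0Y^\circ+a_1X$.

**Lemma 2 (Spectrum of the signal).** *Under Assumption 1, $D(h_a)$ is continuous in $a$. If $j/R\to x\in(0,\infty)$, then*
$$\sup_{\|a\|=1}\big|R^\nu\rho_j(W_a)^2-\nu^{-1}D(h_a)^{2/p}x^{-\nu}\big|\to_P0,\tag{9}$$
*and for each $a$,*
$$R^{1/p}s_j(W_a)\to_P(D(h_a)/x)^{1/p}.\tag{10}$$
*If $p>1$, then for each $a$ and $\epsilon>0$ there are variables $B_\epsilon\ge0$ with $\mathbb EB_\epsilon\le C\epsilon^{1-1/p}$ such that*
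$$R^{1/p-1}\sum_{r\le\epsilon R}s_r(W_a)\le B_\epsilon+o_P(1).\tag{11}$$

*Proof.* Let $S_a$, $S_X$ and $S_Y$ be the sample matrices of $h_a$, $h_X$ and $h_Y$. Fix a small $\epsilon>0$ and put $l=\lceil\epsilon R\rceil$. For unit vectors with $\|a-a'\|\le\epsilon^{1+\nu/2}$, inequality (2) gives
$$\rho_{3l}(W_a-S_{a'})\le\epsilon^{1+\nu/2}\{\rho_l(S_Y)+\rho_l(S_X)\}+\rho_l(H)+|\Delta^Y|+|\Delta^X|=:b .$$
By Lemma 1 and Assumption 1(iii) and (iv), $R^{\nu/2}b\le C\epsilon+o_P(1)$. Using (2) again,
$$\rho_{j+3l}(S_{a'})-b\le\rho_j(W_a)\le\rho_{j-3l}(S_{a'})+b .$$
The same argument applied to the kernels gives $(1+2\epsilon)^{-\nu/2}D(h_a)^{1/p}\le D(h_{a'})^{1/p}+C\epsilon$. Hence $D(h_a)$ is bounded and continuous on the unit circle, and continuous everywhere by homogeneity. Now apply Lemma 1 at the points $a'$ of a finite net and let $\epsilon\to0$. This proves (9).

Claim (10) follows from (9) and the inequalities $(\rho_j^2-\rho_{j+l}^2)/l\le s_j^2\le(\rho_{j-l}^2-\rho_j^2)/l$, on letting $\epsilon\to0$.

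For (11), use the triangle inequality for the sum of the leading singular values. The matrices $S_a$ and $H$ satisfy $\mathbb Es_r\le Cr^{-1/p}$. Each perturbation $\Delta$ satisfies $\sum_{r\le\epsilon R}s_r(\Delta)\le\sqrt{\epsilon R}\,|\Delta|=o_P(R^{1-1/p})$. ∎

We also need a bound on the noise. Let $B$ be a matrix determined by the conditioning variables in Assumption 1(v). Independence across rows and Cauchy–Schwarz within rows bound the conditional variance of $\langle B,e\rangle$ by $C|B|^2/n$. Since $R^\nu=o(n)$,
$$|B|=O_P(R^{-\nu/2})\quad\Longrightarrow\quad\langle B,e\rangle=o_P(R^{-\nu}).\tag{12}$$

**Proof of Theorem 1.** Write $D(z)=D(h_X+zh_Y)$. By (9), $R^\nu|\widehat X^\perp|^2\to_PD(0)^{2/p}/\nu$. By (12), we may replace $Y$ by $Y^\circ$ in the numerator.

*Step 1: a convex spectral function, in case (a).* For $y>0$ put
$$\chi_y(x)=\max_{0\le t\le y}(tx-t^2/2),\qquad \Phi_y(A)=R^{-1}\sum_r\chi_y(R^{1/p}s_r(A)).$$
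For $A=X+zY^\circ$, split the sum at $\epsilon R$ and $R/\epsilon$. The first part is controlled by $\chi_y(x)\le yx$ and (11). The last is controlled by $\chi_y(x)\le x^2/2$ and (9). The middle part converges by (10) and monotonicity. Letting $\epsilon\to0$,
$$\Phi_y(X+zY^\circ)\to_P\int_0^\infty\chi_y\big((D(z)/x)^{1/p}\big)dx=\frac{D(z)\,y^{2-p}}{(p-1)(2-p)}.\tag{13}$$

*Step 2: differentiating the limit.* Von Neumann's trace inequality gives
$$R\,\Phi_y(A)=\max_{s_1(B)\le y}\{R^{1/p}\langle B,A\rangle-|B|^2/2\}.$$
So $\Phi_y$ is convex, and a maximizer supplies a subgradient. Let $u_r,v_r$ be unit singular vectors of $X$. Put $x_r=R^{1/p}s_r(X)$ and $b_r=R^{1/p}u_r'Y^\circ v_r/\sqrt{nT}$. Then
$$q(y):=R^{-1}\sum_r\min(x_r,y)\,b_r$$
is a subgradient of $z\mapsto\Phi_y(X+zY^\circ)$ at zero. It lies between the left and right difference quotients. Hence (13) and the differentiability of $D$ give
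$$q(y)\to_P\frac{D'(0)\,y^{2-p}}{(p-1)(2-p)}.$$

*Step 3: passing to the sharp cutoff.* We need the limit of $R^\nu\langle Y^\circ,\widehat X^\perp\rangle=R^{-1}\sum_{r>R}x_rb_r$. Take $y=D(0)^{1/p}$ and a small $\epsilon>0$, and consider
$$q(y)-\frac{q((1+\epsilon)y)-q(y)}{\epsilon}=R^{-1}\sum_r\pi(x_r)b_r .$$
Here $\pi(x)=x$ for $x\le y$, $\pi(x)=0$ for $x\ge(1+\epsilon)y$, and $0\le\pi\le y$.

By (10), wpa1, $\pi(x_r)=x_r1\{r>R\}$ outside the band $(1-2\epsilon)R\le r\le(1+\epsilon)R$, and the two differ by at most $2y$ inside it. By Ky Fan's maximum principle, the sum of $|b_r|$ over the band is at most $R^{1/p}\sum_{r\le4\epsilon R}s_r(Y^\circ)$. So (11) makes the band negligible as $\epsilon\to0$.

Since $1-\{(1+\epsilon)^{2-p}-1\}/\epsilon\to p-1$, we obtain
$$R^\nu\langle Y^\circ,\widehat X^\perp\rangle\to_PD'(0)\,y^{2-p}/(2-p).$$
Dividing by $y^2/\nu=py^2/(2-p)$ gives $D'(0)/(pD(0))$. This proves case (a).

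*Step 4: the treatment term, in case (b).* Let $\delta X$ have entries $\delta(U_i)X_{it}$. By Cauchy–Schwarz, $\langle\Delta^Y-\delta\Delta^X,\widehat X^\perp\rangle=o_P(1/R)$. So we may replace $Y^\circ$ by $\delta X+H$.

Write $\widehat X^\perp=X(I-P)$, where $P$ is a rank-$R$ orthogonal projection. Then
$$\rho_R(X+z\,\delta X)^2\le|(X+z\,\delta X)(I-P)|^2\le(1+Cz^2)|\widehat X^\perp|^2+2z\langle\delta X,\widehat X^\perp\rangle .$$
Lemma 2, applied with outcome $\delta X$, gives
$$D(z)^2\le D(0)^2+Cz^2+2zR\langle\delta X,\widehat X^\perp\rangle+o_P(1).$$
Letting $z\to0$ from both sides yields $R\langle\delta X,\widehat X^\perp\rangle\to_PD(0)D'(0)$.

*Step 5: the confounder, in case (b).* It remains to show $R\langle H,\widehat X^\perp\rangle\to_P0$. In this step vectors carry the root mean square norm, and matrices act on them by averaging. The $l$-th term of $H$ contributes at most $Rs_{R+1}(X)|\ell_l||f_l|$, where $Rs_{R+1}(X)\to_PD(0)$. By summability, it suffices to prove $R|\widehat X^{\perp\prime}\ell|\to_P0$ for each fixed $\ell\in L^2(P_U)$.

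Given $\epsilon>0$, write $\ell=\ell^0+h_Xw+\ell^1$, where $h_X^*\ell^0=0$, $w\in L^2(P_V)$ and $\|\ell^1\|\le\epsilon$. Since $h_X$ is bounded, Assumption 1(i) shows that the sample vectors satisfy $|\ell-\ell^0-Xw|\le\epsilon+o_P(1)$. It also gives $|X'\ell^0|=O_P(n^{-1/2}+|\Delta^X|)=o_P(1/R)$. Therefore
$$|\widehat X^{\perp\prime}\ell|\le|X'\ell^0|+s_{R+1}(X)^2|w|+s_{R+1}(X)(\epsilon+o_P(1))\le\frac{D(0)\epsilon+o_P(1)}R .$$
Since $\epsilon$ is arbitrary, the proof is complete. ∎

**Proof of Theorem 2.**

*Step 1: removing the noise.* For $\|a\|=1$ put $E_a=a_0(Y^\circ-Y^\circ_{[R]})+a_1(X-X_{[R]})$. By (9) and (12), $|E_a|=O_P(R^{-\nu/2})$ and $\langle E_a,e\rangle=o_P(R^{-\nu})$, uniformly in $a$. If $G$ has rank at most $R$, then $W_a-G-E_a$ has rank at most $3R$. Hence
$$|\langle W_a-G,e\rangle|\le|\langle E_a,e\rangle|+\sqrt{3R}\,s_1(e)\,(|W_a-G|+|E_a|).$$
Since $\sqrt R\,s_1(e)=o_P(R^{-\nu/2})$, the right side is at most $o_P(1)(R^{-\nu}+|W_a-G|^2)$, uniformly in $a$ and $G$. Expanding $|W_a+a_0e-G|^2$ and minimizing over $G$ gives
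$$\rho_R(a_0Y+a_1X)^2-a_0^2|e|^2=(1+o_P(1))\rho_R(W_a)^2+o_P(R^{-\nu}),$$
uniformly in $a$. Taking $a=(1,-\beta)/\sqrt{1+\beta^2}$ and using (9) proves (5).

*Step 2: convergence of minimizers.* The function $L(\beta)=D(h_Y-\beta h_X)^{2/p}$ is continuous. By continuity and homogeneity of $D(h_a)$, $L(\beta)/\beta^2\to D(h_X)^{2/p}>0$ as $|\beta|\to\infty$. Its set of minimizers is therefore nonempty and compact.

By (5), wpa1 the continuous function $Q$ attains its minimum, and all its minimizers lie in a fixed compact interval. On that interval $R^\nu(Q-|e|^2)$ converges uniformly to $L/\nu$. The claim follows. ∎

### A.2 Proofs for Sections 3.3 and 3.4

We use the following theorem of Birman and Solomyak (1977); see Ponge (2023) for a modern proof. It requires no ellipticity.

**Weyl law.** *Let $P$ be an operator on $L^2(\mathbb R^m)$ with a compactly supported kernel. Suppose that, up to a smooth function, the kernel equals*
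$$(2\pi)^{-m}\int e^{i\xi'(v-\tilde v)}c(v,\tilde v,\xi)\,d\xi ,$$
*where $c$ is smooth and positively homogeneous of degree $-\gamma<0$ in $\xi$ for large $\|\xi\|$. Thus $P$ is a classical pseudodifferential operator, whose principal symbol $c_0(v,\xi)$ is the homogeneous extension of $c(v,v,\xi)$. Then*
$$\lim_{s\downarrow0}s^{m/\gamma}\#\{r:\sigma_r(P)>s\}=(2\pi)^{-m}\,{\rm vol}\{(v,\xi):|c_0(v,\xi)|>1\}.$$

**Lemma 3 (Threshold kernels).** *Let $g$ satisfy Assumption 2(ii) and (iii), and let $p=2(k+1)/(k+2)$. Let $a(\alpha,\lambda,\eta,v)$ be smooth in $(\alpha,\lambda,v)$ and supported in a fixed compact subset of $\mathbb R\times\Lambda\times\mathcal V$, with derivatives of every order bounded uniformly in $\eta$. Let $A:L^2(dv)\to L^2(d\alpha\,d\lambda\,dP_\eta)$ have kernel $a\cdot1\{\alpha+g(\lambda,v)>0\}$. Then*
$$D(A)=\frac{2}{(k+1)(2\pi)^p}\iint\bar a^{\,p}\,|J|^{1-p/2}\,d\lambda\,dv,$$
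*where $\bar a(\lambda,v):=\{\mathbb E_\eta\,a(-g(\lambda,v),\lambda,\eta,v)^2\}^{1/2}$.*

*Proof.*

*Step 1: the singular part of $A^*A$.* Put $b(\alpha)=\mathbb E_\eta[a(\alpha,\lambda,\eta,v)a(\alpha,\lambda,\eta,\tilde v)]$ and $\Psi(x)=\int_x^\infty b(\alpha)d\alpha$. Write $g=g(\lambda,v)$, $\tilde g=g(\lambda,\tilde v)$ and $w=g-\tilde g$. The kernel of $A^*A$ is compactly supported and equals $\int\Psi(\max(-g,-\tilde g))\,d\lambda$. Moreover,
$$\Psi(\max(-g,-\tilde g))=\frac{\Psi(-g)+\Psi(-\tilde g)}2-\frac{|w|}2B,\qquad B:=\int_0^1b(-g+tw)\,dt .$$
The first term and $B$ are smooth and compactly supported in $(\lambda,v,\tilde v)$. On the diagonal $v=\tilde v$ we have $B=\bar a^2$.

Let $\chi$ be smooth, zero near the origin, and one for $|\theta|\ge1$. Comparing second derivatives shows that $-|w|/2$ and $(2\pi)^{-1}\int e^{i\theta w}\chi(\theta)\theta^{-2}d\theta$ differ by a smooth function of $w$. Up to a smooth function, the kernel of $A^*A$ is therefore
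$$\frac1{2\pi}\iint e^{i\theta w}\chi(\theta)\,\theta^{-2}B\,d\lambda\,d\theta .\tag{14}$$

*Step 2: away from the diagonal.* If $v\ne\tilde v$, then $(w,\nabla_\lambda w)\ne0$ by the injectivity in Assumption 2(iii). Where $w\ne0$, the $\theta$-integral is smooth. Where $\nabla_\lambda w\ne0$, repeated integration by parts in $\lambda$ gives arbitrarily fast decay in $\theta$. A partition of unity shows that (14) is smooth off the diagonal.

*Step 3: near the diagonal.* Write $w=(v-\tilde v)'\Gamma$, where $\Gamma=\int_0^1\nabla_vg(\lambda,\tilde v+t(v-\tilde v))\,dt$. The map $(\theta,\lambda)\mapsto\xi=\theta\Gamma$ has absolute Jacobian $|\theta|^k|\det[\Gamma,\nabla_\lambda\Gamma]|$. On the diagonal this equals $|\theta|^k|J|$, which is nonzero for $\theta\neq0$.

Take a finite partition of unity in $(\lambda,v,\tilde v)$ near the diagonal, so fine that on each piece this map is a diffeomorphism onto an open cone. Changing variables to $\xi$ puts (14) in the form required by the Weyl law, with $m=k+1$ and $\gamma=k+2$.

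Since the gradients $\nabla_vg$ are not parallel at distinct $\lambda$, each $\xi\neq0$ has at most one representation $\xi=\theta\nabla_vg(\lambda,v)$. The principal symbol at such a point is
$$c_0(v,\xi)=\frac{(2\pi)^k\,\bar a(\lambda,v)^2}{|\theta|^{k+2}\,|J(\lambda,v)|},$$
and it is zero at all other points.

*Step 4: counting.* We have $\sigma_r(A)>s$ if and only if $\sigma_r(A^*A)>s^2$, and $2m/\gamma=p$. The Weyl law gives
$$D(A)=(2\pi)^{-k-1}\iiint1\big\{|\theta|^{k+2}<(2\pi)^k\bar a^2/|J|\big\}\,|\theta|^k|J|\,d\theta\,d\lambda\,dv .$$
Integrating over $\theta$ yields the stated formula. ∎

**Proof of Theorem 3.** Take $h_X=1\{\alpha+g>0\}$ and $h_Y=\delta h_X$. Then $\Delta^Y_{it}=\delta(U_i,V_t)\Delta^X_{it}$. The index $\alpha_i+g(\lambda_i,V_t)$ has a bounded density, so $\mathbb E|\Delta^X|^2\le C\omega_{nT}$. Since $\nu=1/(k+1)$, Assumption 1(iv) holds.

*Step 1: the Weyl coefficient.* The kernel $h_a$ has the same singular values as $\sqrt{f_U}\,(a_0\delta+a_1)h_X\sqrt{f_V}$ on the spaces of Lemma 3.

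For each of the two densities $f$, mollify the infimum and the supremum of $\sqrt f$ over balls of radius $1/l$, using a mollifier of the same radius. This gives smooth functions $0\le\varphi_l^-\le\sqrt f\le\varphi_l^+$. For large $l$ they are uniformly bounded and supported in a fixed compact subset of the domain. They converge to $\sqrt f$ at its continuity points.

Multiplying a kernel by a function of one argument that is bounded by one cannot increase any singular value. The singular values of $h_a$ thus lie between those of two kernels covered by Lemma 3.

The map $(\lambda,v)\mapsto(-g(\lambda,v),\lambda)$ is a submersion, so almost every $(\lambda,v)$ is sent to a continuity point of $f_U$. Dominated convergence as $l\to\infty$ gives
$$D(h_a)=C_0\int\big[(a_0\bar\delta+a_1)^2+a_0^2\varsigma^2\big]^{p/2}d\mu ,\tag{15}$$
where $C_0>0$ by Assumption 2(iv). This verifies Assumption 1(ii).

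*Step 2: the limits.* Theorem 2 and (15) give the IFE limit. For $p>1$ the criterion is strictly convex, so its minimizer is unique. By (15), $D(h_X+zh_Y)$ has logarithmic derivative $p\int\bar\delta\,d\mu$ at zero. Theorem 1(a) then gives the PC limit for $k\ge1$.

*Step 3: PC when $k=0$.* Here $g$ is strictly monotone. Let $I\subset\mathcal V$ be a compact interval containing the support of $P_V$. Let $v(\alpha)$ minimize $|\alpha+g(v)|$ over $I$, and put $\delta_0(u)=\delta(u,v(\alpha))$.

The kernel $(\delta-\delta_0)h_X$ is Lipschitz in $v\in I$, uniformly over the support of $P_U$. Its sample and population approximation errors are therefore $\rho_j=O(1/j)$, and its singular values are $O(r^{-3/2})$. By its singular value expansion, its sample matrix is summable.

Move this kernel from $h_Y$ into $H$. Assumption 1(iii) still holds. The coefficients (15) are unchanged, by the inequality $\sigma_{j+l+1}(A+B)\le\sigma_{j+1}(A)+\sigma_{l+1}(B)$. Theorem 1(b) now applies. ∎

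**Proof of Corollary 1.** Introduce auxiliary variables $V_t$ that are uniform on $((t-1)/T,t/T]$, mutually independent, and independent of everything else. They satisfy Assumption 1(i), with $P_V$ uniform on $[0,1]$.

Take $k=0$, $\alpha_i=-G_i$ and $g(v)=v$. Replacing $t/T$ by $V_t$ creates perturbations with $\mathbb E(|\Delta^X|^2+|\Delta^Y|^2)=O(1/T)=o(R^{-2})$. These satisfy Assumption 1(iv) and the condition in Theorem 1(b). Steps 1 to 3 of the previous proof then apply unchanged. ∎

**Proof of Theorem 4.** Take $V_t$ as in the proof of Corollary 1, with $h_X(U_i,\tau)=x_i(\tau)$ and $h_Y(U_i,\tau)=y_i(\tau)$. Let $K(x)=1\{x>0\}x^{d-1}/\Gamma(d)$.

*Step 1: the perturbations.* For $\tau,\tilde\tau\in[0,1]$,
$$\int_0^1\{K(\tau-s)-K(\tilde\tau-s)\}^2ds\le C|\tau-\tilde\tau|^{\min(2d-1,1)}.$$
For $d\le1$ this follows by rescaling $s$. For $d>1$ it follows because $K$ is bounded and monotone on $[-1,1]$. Hence $\mathbb E(|\Delta^X|^2+|\Delta^Y|^2)\le CT^{-\min(\nu,1)}$, where $\nu=2d-1$. This is $o(R^{-\nu})$ by Assumption 1(vi).

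*Step 2: the Weyl coefficient.* Put $c_a=a_0^2c_{YY}+2a_0a_1c_{XY}+a_1^2c_{XX}$. Orthogonality of the increments gives
$$\mathbb E[h_a(U_i,\tau)h_a(U_i,\tilde\tau)]=\int_0^1K(\tau-s)K(\tilde\tau-s)\,c_a(s)\,ds .$$
So $h_a$ has the same singular values as the kernel $\sqrt{c_a(s)}\,K(\tau-s)$ on $[0,1]^2$.

Away from the origin, the Fourier transform of $K$ is $(i\xi)^{-d}$. For smooth, compactly supported $\varphi_1,\varphi_2\ge0$, the Weyl law therefore applies to $\varphi_1(s)K(\tau-s)\varphi_2(\tau)$, with $m=1$, $\gamma=d$ and $|c_0|=\varphi_1\varphi_2|\xi|^{-d}$. The Weyl coefficient of this kernel is $\pi^{-1}\int(\varphi_1\varphi_2)^{1/d}$.

Bound $\sqrt{c_a}\,1_{[0,1]}$ and $1_{[0,1]}$ above and below by smooth functions, as in the proof of Theorem 3. This gives
$$D(h_a)=\frac1\pi\int_0^1c_a(s)^{1/(2d)}ds .$$

*Step 3: the limits.* Theorem 2 gives the IFE limit. If $d<1$, then $p>1$, and $c_a^{p/2}$ is the $p$-th power of a Euclidean seminorm in $a$. It is continuously differentiable in $a$, with derivative locally bounded uniformly in $s$. The derivative of $D(h_X+zh_Y)$ at zero is thus $(p/\pi)\int c_{XX}^{p/2}\delta$, and Theorem 1(a) gives the PC limit. ∎

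### A.3 Proof for Section 4

**Proof of Proposition 1.** Let $Z$ equal $1/2$ with probability $1-q$ and $1/2+1/(2q)$ with probability $q$. Then $\mathbb EZ=1$, and $m:=\mathbb EZ^2\to\infty$ as $q\to0$. Append independent copies $Z_i$ and $\widetilde Z_t$ to $U_i$ and $V_t$. Assumption 1(i) is preserved, by the law of total variance.

The kernel $a_0h_Y+a_1h_X$ is the tensor product of $h_X$ and the kernel $a_0\delta+a_1$, which has rank at most two. The singular values of a tensor product are the pairwise products, so
$$D(h_a)=D(h_X)\sum_{j=1}^2\sigma_j(a_0\delta+a_1)^p .$$
By Theorem 2, IFE converges to the set of minimizers of $F(b)=\sum_j\sigma_j(Z\widetilde Z-b)^p$, where $b=\beta+1/8$. Since $F(0)=m^p$, it suffices to show that $F(b)>m^p$ for all $b\ge1/8$ when $m$ is large.

Let $m\ge2$. The kernel $Z\widetilde Z-b$ defines a symmetric operator on a two-dimensional space, with trace $m-b$. Its Rayleigh quotient at $Z$ is $m-b/m$. So one eigenvalue is at least $m-b/m$, and the other is at most $-b+b/m\le-b/2$.

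If $b>2m$, then $F(b)\ge(b/2)^p>m^p$. If $1/8\le b\le2m$, then
$$F(b)\ge m^p(1-b/m^2)^p+(b/2)^p\ge m^p-2bm^{p-2}+(b/2)^p .$$
This exceeds $m^p$ for large $m$, because $b^{1-p}m^{p-2}\to0$ uniformly on that range. Every minimizer therefore has $\beta<0$, and the set of minimizers is compact. Hence $\widehat\beta_{\rm IFE}<0$ wpa1.

Finally, the kernel $1+z\delta$ has singular values $1+z\,\mathbb E\delta_{it}+O(z^2)$ and $O(|z|)$. For $p>1$, Theorem 1(a) gives $\widehat\beta_{\rm PC}\to_P\mathbb E\delta_{it}=7/8$. ∎
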